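# How Many Labels Does Sensitivity Testing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive feature elimination by sensitivity testing (RFEST) finds relevant features by flipping the inputs of an imperfect model and checking its answers against true labels. Its guarantee for parity functions uses a labeled sample that grows logarithmically with the number $n$ of features. We ask how many labels are necessary when unlabeled examples are plentiful and up to $r$ features may be flipped at once. The answer has a sharp threshold in the model's error rate $\epsilon$. If $\epsilon<r/(2r+1)$, a number of labels independent of $n$ suffices. If $r/(2r+1)\le\epsilon<1/2$, the number required is of order $\ln n/(r^2(1-2\epsilon)^2)$, and we determine it asymptotically to within a factor of 1.85. For an arbitrary Boolean function of a fixed number of features, the threshold is $r/(2r+1)$ times the function's minimum influence. Our algorithm eliminates features by a label-free score derived from Grover's search algorithm.

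## 1. Introduction

A common way to discover which features matter is to perturb the inputs of a predictor and watch its output. Breiman (2001) permutes the values of a feature. Learning theory flips a feature and compares two answers of a membership oracle (e.g., Bshouty et al., 1992). The RFEST algorithm of Escanilla et al. (2018) replaces that oracle with a trained model. It also makes a second change, which is easy to overlook: the model's answer on a flipped example is compared with the example's *true label*. For a parity target, this lets any model with error $\epsilon<1/2$ produce a correct ranking. The price is a fresh labeled sample of size $2(1-2\epsilon)^{-2}\ln(n/\delta)$, where $\delta$ is the failure probability.

This paper determines when flips can take the place of those labels. We first show that if $r$ features may be flipped at a time and $\epsilon<r/(2r+1)$, then the dependence on $n$ disappears. Even the single flips used by RFEST achieve this for every error rate below $1/3$. Second, we show that the threshold is exact. At or above it, there are models whose behavior around unlabeled examples gives essentially no clue to the location of a relevant feature, and $\Omega(\ln n)$ labels are needed. In that range we still reduce the earlier sample bound by a factor of at least $4r^2$ asymptotically, and we prove a nearly matching lower bound. The results extend from parity to every Boolean function of a fixed number of features. Our study concerns uniformly distributed binary data.

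To see why the question matters, consider a genetic study with many genotyped individuals and few confirmed diagnoses. Every diagnosis held out for ranking features is lost to training, whereas evaluating the model costs almost nothing. At the same time, one would like to evaluate the model only near real genotypes, so $r$ should be small.

## 2. Background

### 2.1. Sensitivity Testers

Let $x$ be uniform on $\{-1,1\}^n$. Write $x^B$ for $x$ with the features in $B$ flipped, and $x^j$ when $B=\{j\}$. The target $f$ and the model $M$ take values in $\{-1,1\}$. We assume only that $\Pr[M(x)\ne f(x)]\le\epsilon$, for a known bound $\epsilon$.

The *view* at $x$ is the table of predictions $(M(x^B))_{|B|\le r}$. An *$r$-flip tester* is a possibly randomized procedure that receives

- the views at $N$ independent unlabeled examples, and
- the views and labels $y=f(x)$ at $t$ further independent examples.

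It *succeeds* if it outputs exactly the relevant features of $f$. Like the RFEST score, a tester works from the model's responses and does not inspect the feature values themselves. We return to this restriction after Theorem 3.1.

### 2.2. Influence, Membership Queries, and Locality

The *influence* of feature $j$ on $f$ is $I_j=\Pr[f(x)\ne f(x^j)]$. Influences on $M$ can be estimated without labels, and they differ from those on $f$ by at most $2\epsilon$ (cf. Alon & Weinstein, 2012). A parity can therefore be identified with no labels when $\epsilon<1/4$. This stops at $1/4$, because the model $x_1\vee x_2$ has error $1/4$ against both $x_1$ and $x_2$.

With unrestricted queries, the algorithms of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) list all parities correlated with $M$, but they flip up to linearly many features at once. Awasthi et al. (2013) introduced queries restricted to a neighborhood of random examples. They observe that single flips suffice to learn parities under random classification noise, and they give a negative result for constant-radius queries in agnostic learning. Their concern is running time. Ours is the number of true labels needed to overcome arbitrary errors in the oracle. Using unlabeled data to narrow the candidates is a general principle of semi-supervised learning (Balcan & Blum, 2010).

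Table 1 shows the obstacle that arises. The target is $x_j$, and $u$ counts the other features equal to 1. The model errs in one third of the cells.

*Table 1. A model that hides its target from single flips.*

| $u \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_j=+1$ | + | + | + | + | − | − |
| $x_j=-1$ | − | + | + | − | − | − |

Within one flip of any example, this model is either constant or a nearly tied vote in which feature $j$ is an ordinary voter. Feature $j$ is special only because it votes with the others near $u=0$ and against them near $u=3$. No view contains both of these boundaries. Our lower bound develops this example.

## 3. Algorithms

### 3.1. RFEST Algorithm

In its accuracy form, RFEST gives feature $j$ the score

$$\tilde R(j)=\frac1t\sum_{(x,y)}\frac{y\,\big(M(x)-M(x^j)\big)}{2}, \tag{1}$$

where the sum is over the labeled sample. It then removes the features with the lowest scores. For parity, the expected score is 0 for an irrelevant feature and at least $1-2\epsilon$ for a relevant one. The factor $\ln n$ comes from estimating $n$ scores simultaneously.

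### 3.2. Amplified RFEST Algorithm

Define the flip operator by $(\sigma_jh)(x)=h(x^j)$. For a set $J$ of surviving features, let $A=|J|^{-1}\sum_{i\in J}\sigma_i$. Let $T_r$ and $U_{r-1}$ be the Chebyshev polynomials of the first and second kinds. For $j\in J$, set

$$W_j=(A-\sigma_j)\,U_{r-1}(A)M,\qquad Z_j=T_r(A)M+W_j. \tag{2}$$

Both expressions have degree at most $r$ in the flips, so their values at $x$ can be computed from the view at $x$.

Formula (2) is borrowed from quantum search. Up to normalization, the polynomial defining $Z_j$ is the amplitude of item $j$ after $r$ iterations of Grover's algorithm (Grover, 1996; Boyer et al., 1998), regarded as a polynomial in the oracle's signs (Beals et al., 2001). We substitute flip operators for those signs. The computation is entirely classical.

Two facts make $Z_j$ useful. For every model, the average of $\mathbb E[Z_j^2]$ over $j\in J$ is exactly 1. For a relevant feature of a sparse parity, however, $\mathbb E[yZ_j]$ is at least about $(2r+1)(1-2\epsilon)$. When this number exceeds 1, the Cauchy–Schwarz inequality forces $\mathbb E[Z_j^2]$ above the average. Thus the feature with the smallest mean square can safely be removed, and finding it requires no labels.

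For $r=1$ we have $Z_j=2AM-\sigma_jM$. The rule then removes the feature whose flipped predictions agree best with the average of all flipped predictions.

**Algorithm 1** Label-Free Elimination

> **Input:** a statistic $Y\in\{Z,W\}$ and an accuracy $\xi$
> Set $J_n=\{1,\dots,n\}$
> **for** $\ell=n$ down to 1:
> &emsp; With $J=J_\ell$, estimate each $\mathbb E[Y_j^2]$ to within $\xi$ from fresh unlabeled examples
> &emsp; Let $j_\ell$ have the smallest estimate, and set $J_{\ell-1}=J_\ell\setminus\{j_\ell\}$

Below the threshold, we run Algorithm 1 with $Z$ and apply (1) to a constant number of final survivors. At or above it, we run Algorithm 1 with $W$ and test each feature using $yW_j$, whose mean is about $2r$ times the RFEST score. A perceptron loop handles parities of unbounded size.

To state the result, let

$$\Phi(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big].$$

The ratio $\Phi(z)/z^2$ increases from $1/2$ to $\ln2$ on $(0,1]$. We give the parity case here and prove the general result in the Supplementary Material.

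**Theorem 3.1.** *Fix an integer $r\ge1$, an error bound $0<\epsilon<1/2$, and $\delta,\zeta\in(0,1)$. Let $f$ be the parity of an unknown set of features of any size, and let $M$ have error at most $\epsilon$. Put*

$$\lambda=\frac{r(1-2\epsilon)}{\epsilon},\qquad \tau=\lambda\sqrt{\frac{\epsilon}{1-\epsilon}}.$$

*(a) If $\epsilon<r/(2r+1)$, an $r$-flip tester succeeds with probability at least $1-\delta$ using a number of labels that depends only on $r$, $\epsilon$ and $\delta$.*

*(b) If $\epsilon\ge r/(2r+1)$, an $r$-flip tester succeeds with probability $1-o(1)$ using $\lceil(1+\zeta)\ln n/\Phi(\tau)\rceil$ labels.*

*(c) If $\epsilon\ge r/(2r+1)$, every $r$-flip tester using $e^{o(n)}$ unlabeled examples and at most $(1-\zeta)\ln n/(2\epsilon\Phi(\lambda))$ labels has success probability $o(1)$ for some $f$ and $M$. This holds even if $f$ is known to be an XOR of two features.*

*In (a) and (b), the running time and the number of unlabeled examples are polynomial in $n$.*

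Part (c) does not apply to every conceivable algorithm. One that inspects feature values can search exhaustively for the few parities correlated with $M$. That option disappears if the target is a parity times an unknown sign determined by an additional, unflipped covariate. In that setting all three parts hold for algorithms that see the entire example (Proposition S.6).

## 4. Numerical Results

Table 2 evaluates the bounds. Its entries come from the formulas and are not experimental measurements. A zero means that the number of labels is bounded independently of $n$.

*Table 2. Coefficient of $\ln n$ in the number of labels for parity, rounded.*

| $\epsilon$ | $r$ | Escanilla et al. | Our upper bound | Our lower bound |
|---|---|---|---|---|
| 0.40 | 1 | 50 | 11.7 | 9.6 |
| 0.40 | 2 | 50 | 2.6 | 1.8 |
| 0.40 | 3 | 50 | 0 | 0 |
| 0.45 | 1 | 200 | 49.2 | 44.6 |
| 0.45 | 2 | 200 | 12.0 | 10.9 |
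| 0.45 | 5 | 200 | 0 | 0 |

## 5. Discussion & Conclusion

Sensitivity testing of a parity has three regimes. It needs no labels below error $1/4$, a bounded number from $1/4$ up to $r/(2r+1)$, and logarithmically many from $r/(2r+1)$ up to $1/2$. Equivalently, the number of labels can be made independent of $n$ exactly when $r>\epsilon/(1-2\epsilon)$.

The threshold is exact, but the leading constant in the last regime remains open. Our bounds differ by a factor below 1.85, which tends to 1 as $\epsilon\to1/2$. We have not treated non-uniform distributions or measured the algorithm's performance on real data.

# Supplementary Material

## S.1. Generalization of Theorem 3.1

We consider two kinds of target class.

- **A fixed function.** Let $g$ be a Boolean function that depends on all of its $k\ge1$ inputs, and let $I$ be its minimum influence. The target is $g$ applied to $k$ unknown, distinct features.
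- **All parities.** The target is the parity $\chi_S$ of an arbitrary set $S$. For this class, put $I=k=1$ in the formulas below.

For $0<\epsilon<I/2$, define

$$\mu=I-2\epsilon,\quad \eta=rI-(2r+1)\epsilon,\quad \lambda=\frac{r\mu}{\epsilon},\quad v=4\epsilon\Big(1-\frac\epsilon I\Big),\quad \tau=\frac{2r\mu}{\sqrt v}=\lambda\sqrt{\frac{\epsilon I}{I-\epsilon}}.$$

If $\epsilon\ge rI/(2r+1)$, then $0<\tau<\lambda\le1$. All parameters are fixed as $n\to\infty$.

**Theorem S.1.** *Fix either target class, an integer $r\ge1$, an error bound $0<\epsilon<I/2$, and $\delta,\zeta\in(0,1)$.*

*(a) If $\epsilon<rI/(2r+1)$, an $r$-flip tester succeeds with probability at least $1-\delta$ using*

$$t=\Big\lceil\frac8{\mu^2}\ln\frac{2mK}{\delta}\Big\rceil\ \text{ labels, where }\ m=\Big\lceil\frac{4kr^3}{\eta}\Big\rceil,\quad K=\Big\lfloor\frac2{\mu^2}\Big\rfloor+1.$$

*(b) If $\epsilon\ge rI/(2r+1)$, an $r$-flip tester succeeds with probability $1-o(1)$ using $t=\lceil(1+\zeta)\ln n/\Phi(\tau)\rceil$ labels.*

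*(c) If $\epsilon\ge rI/(2r+1)$, every $r$-flip tester with $N=e^{o(n)}$ and $t\le(1-\zeta)\ln n/(2\epsilon\Phi(\lambda))$ has success probability $o(1)$ on some target in the class and some model of error at most $\epsilon$.*

*The testers in (a) and (b) work for every target in the class and every model of error at most $\epsilon$. Their running time and $N$ are polynomial in $n$.*

The ratio of the leading constants in (b) and (c) is

$$\frac{2\epsilon\Phi(\lambda)}{\Phi(\tau)}=2\Big(1-\frac\epsilon I\Big)\frac{\Phi(\lambda)/\lambda^2}{\Phi(\tau)/\tau^2}\le\frac83\ln2<1.85,$$

because $\epsilon/I\ge1/3$. It tends to 1 as $\epsilon\to I/2$. Since $v\le I$, the constant in (b) is at most $I/(2r^2\mu^2)$. The corresponding constant of Escanilla et al. is $2/\mu^2$.

## S.2. Properties of the Scores

Write $\langle h,h'\rangle=\mathbb E[h(x)h'(x)]$, with norm $\|\cdot\|$. The operators $\sigma_j$ are commuting self-adjoint involutions, so $A$ is self-adjoint with spectrum in $[-1,1]$.

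Let $f_j=(f-\sigma_jf)/2$. This function equals $f$ where flipping $j$ changes the target, and is zero elsewhere. Put $\epsilon_j=\Pr[M\ne f\text{ and }f_j\ne0]$. The expected RFEST score is

$$\bar R(j)=\langle f_j,M\rangle=I_j-2\epsilon_j.$$

It is 0 for irrelevant $j$ and at least $\mu$ for relevant $j$. The *basic test* accepts $j$ if $\tilde R(j)>\mu/2$. Hoeffding's inequality bounds a one-sided deviation of size $s$, for an average of $t$ independent variables in $[-1,1]$, by $e^{-ts^2/2}$. Hence the basic test errs on a given feature with probability at most $e^{-t\mu^2/8}$.

**Lemma S.2.** *If $|J|=\ell$, then*

$$\frac1\ell\sum_{j\in J}\|W_j\|^2=1-\|T_r(A)M\|^2,\qquad \frac1\ell\sum_{j\in J}\|Z_j\|^2=1.$$

*Proof.* Over $j\in J$, the average of $A-\sigma_j$ is zero and the average of $(A-\sigma_j)^2$ is $1-A^2$. The first identity follows from $T_r(z)^2+(1-z^2)U_{r-1}(z)^2=1$ and $\|M\|=1$. The second follows from the first because $\sum_jW_j=0$. □

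**Lemma S.3.** *Let $|J|=\ell$ and $\|h\|\le1$. Suppose that $h$ depends on at most $k$ of the features in $J$. Then, for $j\in J$,*

$$\big|\langle h,T_r(A)M\rangle-\langle h,M\rangle\big|\le\frac{2kr^2}{\ell},\qquad \big|\langle h,W_j\rangle-r\langle h-\sigma_jh,M\rangle\big|\le\frac{2kr^3}{\ell}.$$

*Proof.* We have $\|Ah-h\|\le2k/\ell$. Diagonalizing $A$ shows that every polynomial $p$ satisfies

$$\|p(A)h-p(1)h\|\le\frac{2k}{\ell}\max_{[-1,1]}|p'|.$$

We use the standard facts that $T_r(1)=1$ and $U_{r-1}(1)=r$, and that $|T_r'|\le r^2$ and $|U_{r-1}'|\le(r^3-r)/3$ on $[-1,1]$. The first bound follows by self-adjointness. For the second, write

$$(A-\sigma_j)U_{r-1}(A)h-r(h-\sigma_jh)=(A-\sigma_j)\big(U_{r-1}(A)h-rh\big)+r(Ah-h).$$

The right side has norm at most $(2k/\ell)\big(2(r^3-r)/3+r\big)\le2kr^3/\ell$. □

The next lemma turns two moments into a test. It is in the spirit of Catoni (2012), and its equality case reflects the two-point extremal distributions of Nishiyama and Sason (2020).

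**Lemma S.4.** *For $0<\tau<1$ there are $\alpha,\beta,\psi>0$ such that $q(z)=1+\tau z+\beta(z^2-1)$ is positive on $\mathbb R$ and*

$$\ln q(z)\ge\Phi(\tau)+\psi(z-\tau)-\alpha(z^2-1)\qquad\text{for all }z.$$

*Proof.* Set

$$\psi=\operatorname{artanh}\tau,\qquad b=\frac{(1-\tau^2)\psi}{\tau},\qquad \beta=\frac{1-b}2,\qquad \alpha=\frac{\psi/\tau-1}2.$$

Since $\tau<\psi<\sinh\psi=\tau/\sqrt{1-\tau^2}$, we have $\alpha>0$ and $0<b<\sqrt{1-\tau^2}$. Thus $\beta>0$, and the discriminant $\tau^2+b^2-1$ of $q$ is negative.

Let $d(z)$ be the left side of the claimed inequality minus the right side. Substitution gives $d(\pm1)=d'(\pm1)=0$. By Rolle's theorem, $d'$ also vanishes at some $z_0\in(-1,1)$. The product $qd'$ is a cubic with positive leading coefficient $2\alpha\beta$, so its roots are exactly $-1,z_0,1$. Therefore $d$ attains its global minimum, zero, at $\pm1$. □

## S.3. Proof of the Upper Bounds

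The operators $A$ and $\sigma_j$ do not increase the supremum norm. Hence $|W_j|$ and $|Z_j|$ are bounded by a constant depending only on $r$. For $\xi\ge1/\mathrm{poly}(n)$, polynomially many unlabeled examples therefore make all estimates accurate, except with probability $\delta/2$ in (a) and $o(1)$ in (b). We condition on unlabeled data for which this holds. The labeled sample remains independent.

**Part (a), for a fixed function.** Run Algorithm 1 with $Z$ and $\xi=\eta/2$. By Lemma S.2, each removed feature has $\|Z_j\|^2\le1+\eta$. If $j\in J_\ell$ is relevant and $\ell>m$, Lemma S.3 gives

$$\|Z_j\|\ge\langle f,Z_j\rangle\ge1-2\epsilon+2r\mu-\frac{4kr^3}{\ell}=1+2\eta-\frac{4kr^3}{\ell}\ge1+\eta. \tag{3}$$

Such a feature is not removed. Thus the last $\min(m,n)$ survivors include every relevant feature. We output the survivors accepted by the basic test, and the probability of a wrong decision is at most $me^{-t\mu^2/8}\le\delta/(2K)$.

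**Part (b), for a fixed function.** Run Algorithm 1 with $W$ and $\xi=1/n$. For $\ell\le\ln n$, apply the basic test to $j_\ell$. These decisions are all correct with probability $1-o(1)$.

Now let $\ell>\ln n$, and put $J=J_\ell$ and $j=j_\ell$. Let $\hat w_\ell$ be the estimate of $\|W_j\|^2$, and define

$$v_\ell=\max\{v,\ \hat w_\ell+1/n\},\qquad X=\frac{yW_j(x)}{\sqrt{v_\ell}}.$$

Then $\mathbb EX^2\le1$, and $|X|$ is bounded independently of $n$. All $o(1)$ terms below are uniform in $\ell$. Lemma S.3 gives

$$\mathbb EX=\frac{2r\bar R(j)}{\sqrt{v_\ell}}+o(1). \tag{4}$$

In particular, $\mathbb EX=o(1)$ if $j$ is irrelevant.

We claim that $\mathbb EX\ge\tau-o(1)$ if $j$ is relevant. Let $\theta=2\epsilon/I<1$ and $h=f-\theta f_j$, so that $|h|\le1$. Combining $\|T_r(A)M\|^2\ge2\langle h,T_r(A)M\rangle-\|h\|^2$ with Lemmas S.2 and S.3 yields

$$\hat w_\ell\le1-\|T_r(A)M\|^2+1/n\le\|M-h\|^2+o(1).$$

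Since $\langle M-f,f_j\rangle=-2\epsilon_j$ and $\|f_j\|^2=I_j$,

$$\begin{aligned}\|M-h\|^2&\le4\epsilon-4\theta\epsilon_j+\theta^2I_j\\&=v+4\theta(\epsilon-\epsilon_j)+\theta^2(I_j-I)\\&\le v+2\theta\big(\bar R(j)-\mu\big)\ \le\ v\bar R(j)/\mu.\end{aligned}$$

The last step uses $2\theta=v/(I-\epsilon)\le v/\mu$. Hence $v_\ell\le v\bar R(j)/\mu+o(1)$. Substituting into (4) and using $\bar R(j)\ge\mu$ proves the claim.

Let $X_1,\dots,X_t$ be the values of $X$ on the labeled sample. With $q$ from Lemma S.4, accept $j$ if

$$\sum_{i=1}^t\ln q(X_i)\ge(1+\zeta/2)\ln n.$$

If $j$ is irrelevant, then $\mathbb Eq(X)\le1+o(1)$, so $\mathbb E\prod_iq(X_i)\le n^{o(1)}$. By Markov's inequality, $j$ is accepted with probability at most $n^{-1-\zeta/2+o(1)}$. If $j$ is relevant, then $\mathbb E\ln q(X)\ge\Phi(\tau)-o(1)$. The sum has mean at least $(1+\zeta-o(1))\ln n$ and variance $O(\ln n)$, so $j$ is accepted with probability $1-o(1)$. A union bound over the irrelevant features and the $k$ relevant features finishes this case.

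**Parities of any size.** We first show how to check a guess $D$ for $S$. The target $f\chi_D=\chi_{S\triangle D}$ and the model $M\chi_D$ disagree with probability at most $\epsilon$. To obtain their view and label, multiply entry $B$ of the original view by $(-1)^{|B\cap D|}$, and then multiply both the view and the label by $\chi_D(x)$. The tester does not know this last sign, but it cancels in $Z_j^2$, $W_j^2$, $yW_j$ and (1).

Run the procedure for (a) or (b) on this pair, with $I=k=1$. Return the accepted feature $j_\ell$ of smallest index $\ell$, or "none" if no feature is accepted.

Suppose $D\ne S$, and let $\ell^*$ be the smallest index with $j_{\ell^*}\in S\triangle D$. For every $\ell\le\ell^*$, the new target depends on at most one feature of $J_\ell$. The preceding arguments therefore apply at these indices. In (a), inequality (3) forces $\ell^*\le m$. In (b), all decisions up to $\ell^*$ are correct with probability $1-o(1)$. If $D=S$, the arguments apply at every index. Thus the check gives its *correct answer*, which is $j_{\ell^*}$ if $D\ne S$ and "none" otherwise, except with probability $\delta/(2K)$ in (a) and $o(1)$ in (b).

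We generate guesses by the perceptron rule, analyzed as by Novikoff (1962). Let $s_j=-1$ for $j\in S$ and $s_j=1$ otherwise. From unlabeled views, compute estimates $\hat G_{ij}$ of all $\langle\sigma_iM,\sigma_jM\rangle$ to within $\mu^2/2$. Suppose the checks so far have returned $i_1,\dots,i_p$. Their signs are known, since each was a point of disagreement with a guess. The next guess is

$$D=\Big\{j:\ \sum_{a=1}^ps_{i_a}\hat G_{i_aj}<0\Big\},$$

and we output $D$ when its check returns "none".

Put $w_p=\sum_{a\le p}s_{i_a}\sigma_{i_a}M$. A feature $j\in S\triangle D$ satisfies $s_j\langle w_p,\sigma_jM\rangle\le p\mu^2/2$. Hence $\|w_{p+1}\|^2\le\|w_p\|^2+1+p\mu^2$, which gives $\|w_p\|^2\le p+p^2\mu^2/2$. On the other hand, $\sigma_jf=s_jf$ implies $\|w_p\|\ge\langle f,w_p\rangle\ge p\mu$. It follows that $p\le2/\mu^2$, so at most $K$ checks are made when all answers are correct.

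All checks can share one labeled sample. Indeed, the run in which every check gives its correct answer is determined by $S$ and the unlabeled data, and so is independent of that sample. A union bound over its at most $K$ checks shows that the actual run coincides with it with the required probability. This proves (a) and (b). □

## S.4. Proof of the Lower Bound

It suffices to treat a fixed function $g$, since the class of all parities contains every XOR of two features.

**A square wave.** Choose an odd integer $P$ and an integer $0\le p<P/2$ such that $\lambda'=1-2p/P$ satisfies

$$\lambda\le\lambda'\le1,\qquad (1-\zeta)\Phi(\lambda')\le(1-\zeta/2)\Phi(\lambda).$$

Let $(\kappa_a)_{a\in\mathbb Z}$ be a sign sequence of period $P$, with $p$ minus signs per period and no two adjacent. Its mean is $\lambda'$. The fraction of indices with $\kappa_a=\kappa_{a+1}$ is also $\lambda'$.

Define integers $u_a$ by $u_0=0$ and

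$$u_{a+1}-u_a=2r+\mathbf 1[\kappa_a=\kappa_{a+1}].$$

For $b\in\{-1,1\}$, place boundary $a$ at the half-integer $c_a(b)=u_a-(-1)^a\kappa_ab/2$. Then

$$c_{a+1}(b)-c_a(b)=\begin{cases}2r+2&\text{if }\kappa_a=\kappa_{a+1}=1\text{ and }(-1)^a=b,\\2r&\text{otherwise.}\end{cases} \tag{5}$$

For an integer $u$, set $F(u,b)=(-1)^a$ when $c_a(b)<u<c_{a+1}(b)$. This function is periodic in $u$ with period $\Lambda=2P(2r+\lambda')$. Table 1 is the case $r=P=1$. Also define

$$L_a(u,b)=(-1)^a\big(u-c_a(b)\big)=(-1)^a(u-u_a)+\kappa_ab/2.$$

Call $(u,b)$ *near $a$* if $|L_a(u,b)|<r$, and *far* if it is near no boundary. By (5), it is near at most one boundary.

**Lemma S.5.** *Suppose $|u'-u|+\mathbf 1[b'\ne b]\le r$. If $(u,b)$ is near $a$, then $F(u',b')=\operatorname{sign}L_a(u',b')$. If $(u,b)$ is far, then $F(u',b')=b$.*

*Proof.* Each $L_a$ takes half-integer values and changes by at most $r$ between the two points. Its sign is therefore preserved unless $(u,b)$ is near $a$.

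In the first case, $u$ lies between boundaries $a-1$ and $a+1$ and is near neither. Hence $c_{a-1}(b')<u'<c_{a+1}(b')$, and in this range $F=\operatorname{sign}L_a$. In the second case, $u$ lies between boundaries $a$ and $a+1$ that are $2r+2$ apart. The second point lies between the same two boundaries, and (5) gives $F(u',b')=(-1)^a=b$. □

**The models.** Reserve $k-1$ features, written $x'$. Divide another $(2r+1)\lfloor n/(4r+2)\rfloor$ features into blocks of size $2r+1$. The remaining features form a set $C$ with $|C|\ge n/2-k$. For $j\in C$ and an integer offset $u^*$, let

$$u(x)=u^*+\#\{i\in C\setminus\{j\}:x_i=1\}+\#\{\text{blocks with majority }+1\}.$$

Order the inputs of $g$ so that the last has influence $I$. Instance $j$ consists of the target $g(x',x_j)$ and the model

$$M(x)=g\big(x',H(x)\big),\qquad H(x)=F(u(x),x_j).$$

Let $\Delta(B)$ be the change in the number of positive blocks when $B$ is flipped, and let $\Delta=(\Delta(B))_{|B|\le r}$. The view and the label are functions of $x'$, $x_C$, $\Delta$ and $u\bmod\Lambda$.

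**The blocks conceal the counter.** In the *ideal experiment*, we replace $u\bmod\Lambda$ by a uniform residue independent of $(x',x_C,\Delta)$. We show that this barely changes the distribution.

Condition on $x'$, on $x_C$, on which blocks are unanimous, and on the contents of the other blocks. This determines $\Delta$, because $r$ flips cannot change the majority of a unanimous block. If there are $Y$ unanimous blocks, then $u$ is a known integer plus a $\mathrm{Bin}(Y,1/2)$ variable. Its nontrivial Fourier coefficients modulo $\Lambda$ have modulus at most $\cos(\pi/\Lambda)^Y$. Each block is independently unanimous with probability $4^{-r}$. The total variation distance to the ideal experiment is therefore at most

$$\Lambda\Big(1-4^{-r}\big(1-\cos(\pi/\Lambda)\big)\Big)^{\lfloor n/(4r+2)\rfloor}=e^{-\Omega(n)}.$$

Over $N+t=e^{o(n)}$ examples, the distance is $o(1)$.

**The ideal views do not depend on $j$.** Given $(x',x_C,\Delta)$, the pair $(u,x_j)$ is near a boundary with probability $4rP/\Lambda=2r/(2r+\lambda')$. In that event, its boundary index $a$ is uniform modulo $2P$, and $\gamma=L_a(u,x_j)$ is independently uniform on $\{\pm\frac12,\dots,\pm(r-\frac12)\}$. Because $P$ is odd, $(-1)^a$ and $\kappa_a$ are independent. Define

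$$\omega_i=(-1)^ax_i\quad(i\in C\setminus\{j\}),\qquad \omega_j=\kappa_ax_j.$$

The vector $\omega$ is uniform and independent of $(x',a\bmod 2P,\gamma,\Delta)$. Each flip either changes $x_j$ or changes $u$ by at most one, so Lemma S.5 gives

$$H(x^B)=\operatorname{sign}\Big(\gamma-\sum_{i\in B\cap C}\omega_i+(-1)^a\Delta(B)\Big)\qquad(|B|\le r). \tag{6}$$

In the far case, $H(x^B)=x_j$ for all $|B|\le r$, and this common value is a fair sign independent of $x'$.

Define the *record* of an example to be $(x',\omega,\gamma,(-1)^a,\Delta)$ in the near case, and $x'$ together with the common value in the far case. The distribution of the record does not depend on $j$. By (6), the view is obtained from the record by a rule that does not depend on $j$ either. We may therefore give the tester the records.

**The error rate.** In the ideal experiment, $H(x)=x_j$ in the far case. In the near case, $H(x)=\operatorname{sign}\gamma$ is a fair sign independent of $x_j$. Since $x'$ is independent of $(H,x_j)$, the model has error

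$$\frac{rI}{2r+\lambda'}\le\frac{rI}{2r+\lambda}=\epsilon.$$

Averaging the real experiment over $u^*\bmod\Lambda$ gives exactly the ideal one. We may thus fix an offset for which the real error is at most $\epsilon$. By symmetry, the same offset works for every $j\in C$.

**The information in a label.** Call an example *informative* if it is near a boundary and $g(x',1)\ne g(x',-1)$. This has probability $2rI/(2r+\lambda')\le2\epsilon$. The label of any other example is determined by its record, by a rule that does not depend on $j$. Given the record of an informative example, its label is equivalent to the sign $\kappa_a\omega_j$. Here $\kappa_a$ has mean $\lambda'$ and is independent of the record.

Let $\mathbb P_j$ be the ideal law of all records and labels in instance $j$. Let $\mathbb Q$ be the law in which informative labels are replaced by independent fair signs. Then $\mathbb Q$ does not depend on $j$.

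Under $\mathbb P_j$, each informative labeled example contributes $\ln(1+\lambda'\kappa_a)$ to $\ln(d\mathbb P_j/d\mathbb Q)$, and all other examples contribute zero. This log-likelihood ratio has variance $O(\ln n)$ and mean at most

$$2\epsilon\,\Phi(\lambda')\,t\le(1-\zeta/2)\ln n.$$

By Chebyshev's inequality, it exceeds $(1-\zeta/4)\ln n$ with probability $o(1)$, uniformly in $j$.

Let $E_j$ be the event that the tester outputs the relevant set of instance $j$. We obtain

$$\mathbb P_j(E_j)\le o(1)+n^{1-\zeta/4}\,\mathbb Q(E_j).$$

The events $E_j$ are disjoint. The average success probability over $j\in C$ is therefore at most $o(1)+n^{1-\zeta/4}/|C|=o(1)$. Returning to the real experiment adds another $o(1)$, which proves (c). □

## S.5. Algorithms That See the Examples

Suppose each example also carries an independent covariate $z$, uniform on $\{1,\dots,2^n\}$, which is never flipped. The target is $f(x\odot\pi(z))$, where $\pi(z)$ is an unknown sign vector and $\odot$ is the coordinatewise product. For parity, this is $\chi_S(x)$ times an unknown function of $z$. An algorithm may now see $(x,z)$ and query $M(x^B,z)$ for $|B|\le r$. Its task is to identify the relevant features of $x$.

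**Proposition S.6.** *Theorem S.1 holds in this setting, with (c) applying to all such algorithms.*

*Proof.* For (a) and (b), take inner products over $(x,z)$. The properties of the flip operators, the influences, and the parity identity $\sigma_jf=s_jf$ are unchanged. The proofs use nothing else about the target.

For (c), choose the vectors $\pi(z)$ independently and uniformly, and evaluate the models of Section S.4 at $x\odot\pi(z)$. Their error rates are unchanged. With probability $1-o(1)$, all sampled values of $z$ are distinct. The points $x\odot\pi(z)$ are then independent, uniform, and independent of all the pairs $(x,z)$. The algorithm receives only a tester's input together with independent random bits. Its success probability averaged over $j$ and $\pi$ is thus $o(1)$, so the same holds for some fixed $j$ and $\pi$. □

As a final example, consider the consensus function on four variables, which has $I=1/4$. The guarantee of Escanilla et al. covers $\epsilon<1/8$ with $O(\ln n)$ labels. By Theorem S.1, a bounded number of labels suffices exactly when $\epsilon<1/12$ with single flips, and exactly when $\epsilon<1/10$ with double flips. As $r$ grows, the threshold approaches $1/8$.
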